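\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\newcommand{\osg}[1]{\left[#1\right]^{\prec}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XI}{\{0,1\}^\infty}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

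\begin{center}
{\Large\textbf{Discrete probability spaces that compute\\[1.7mm] their own ensembles}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki proposed to identify the outcomes of repeated trials on a discrete probability space $P$ with an \emph{ensemble}, that is, a Martin-L\"of random sequence for the product measure of $P$. We ask whether an ensemble can be computed from $P$ itself. Call a non-degenerate $P$ \emph{self-sampling} if some deterministic algorithm prints an ensemble for $P$ when it is given approximations to the probabilities, however these are rounded. No finite space and no computable space is self-sampling. We show that a self-sampling space on the natural numbers exists, even with a polynomial-time algorithm. We then determine all such spaces. For non-degenerate $P$, each of the following is equivalent to being self-sampling: the Turing degrees of the ensembles for $P$ are closed upward; they are closed under join; a priori probability conditional on $P$ is computable from $P$ up to a constant factor; $P$ has the continuous degree of one of Levin's neutral measures. We also show that entropy governs the cost of sampling. For a dense open set of roundings, every positive $h$ below the entropy of $P$, and all large $n$, a sampling algorithm must consult a sample point of index at least $2^{hn}$ before it prints $n$ outcomes. Our algorithm attains this rate.
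\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: algorithmic randomness, discrete probability space, ensemble, Martin-L\"of randomness, continuous degree, neutral measure, Turing degree, entropy
\end{quotation}

\tableofcontents

\section{Introduction}

A probability space assigns numbers to outcomes, whereas an experiment produces a sequence of outcomes. Tadaki~\cite{T16,T19} connects the two through the notion of an \emph{ensemble}. This is an infinite sequence of sample points that passes every Martin-L\"of test for independent trials with distribution $P$. The space $P$ may be non-computable, and the tests have no access to it. He treats finite sample spaces in \cite{T16}, and carries the theory over to countably infinite ones in \cite{T19}.

An ensemble determines its probability space, since the probabilities can be read off from the frequencies. Consider the opposite direction. Someone is handed a die and may ask for the probability of any face to any precision, but may not throw the die or use any other source of chance.

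\begin{quote}
\textbf{Question}: Can this person write down an ensemble for the die?
\end{quote}

We require a method that works however the answers are rounded, and we exclude the die that always shows the same face. One might try to hide an ensemble in the digits of the probabilities. This fails, because a test can recover those digits from the frequencies and then predict the sequence. For the same reason the answer is negative for every die with finitely many faces.

In this paper we show that the answer is positive for certain dice with countably many faces, and we characterize these dice.

\subsection{Historical background}

Martin-L\"of~\cite{M66} introduced his notion of randomness in 1966. For a non-computable measure, one has to decide whether tests may consult the measure. Levin's uniform tests~\cite{L76,G05} may do so, and Tadaki's tests may not. Kjos-Hanssen~\cite{KH10} proved that for a biased coin the two choices give the same random sequences, and that each of these sequences computes the bias. Bienvenu, G\'acs, Hoyrup, Rojas, and Shen~\cite{BGHRS} extended the coincidence to effectively compact, effectively orthogonal classes of measures.

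Levin~\cite{L76} used a fixed point argument to obtain \emph{neutral measures} on $\XI$, for which every sequence is random. Miller~\cite{Mi04} introduced the \emph{continuous degrees}. He showed, by a fixed point argument on the Hilbert cube, that a sequence of reals need not have a description of least Turing degree. Day and Miller~\cite{DM13} proved that neutral measures are examples of this, and that every PA degree computes one. Kihara and Pauly~\cite{KP} related the phenomenon to infinite-dimensional topology. Goh, Kalimullin, Miller, and Soskova~\cite{GKMS}, continuing work of Miller and Soskova on relativized randomness, studied enumeration oracles that are PA relative to themselves. Canel~\cite{C26} gives a recent account of neutral measures, and observes that the Baire space carries none.

The Turing degrees of random sequences for a fair coin have also been studied closely. They include all degrees above $\mathbf{0}'$, but they are not closed upward \cite{Ku85}. Stephan~\cite{S06} showed that a random sequence of PA degree computes $\mathbf{0}'$. Barmpalias, Lewis, and Ng~\cite{BLN} showed that every PA degree is the join of two random degrees. Hence the random degrees are not closed under join either.

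\subsection{Contribution of the paper}

We call a non-degenerate space \emph{self-sampling} if the Question has a positive answer for it (Definition~\ref{def:sampler}). We prove three main results.

First, there is a self-sampling space $P$ on $\N$, with $P(a)$ of order $(a+1)^{-2}$, whose sampling algorithm runs in polynomial time (Theorem~\ref{thm:exist}). The construction adapts the fixed point method of Levin and Miller.

Second, the algorithm has to look far out in the sample space. For every sampling algorithm and a dense open set of roundings, the largest sample point consulted for $n$ outcomes grows at an exponential rate of at least the Shannon entropy $H(P)$ (Theorem~\ref{thm:lower}). For our algorithm the rate is exactly $H(P)$, for every rounding (Theorem~\ref{thm:sharp}).

Third, we characterize the self-sampling spaces (Theorem~\ref{thm:main}). Among non-degenerate spaces, they are exactly those for which the Turing degrees of ensembles are closed upward, and exactly those for which these degrees are closed under join. This determines the range of validity, over all non-degenerate discrete probability spaces, of the two non-closure results above. They are also exactly the non-degenerate spaces with the continuous degree of a neutral measure.

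The main point of the characterization is that an apparently weak property implies strong ones. An ordinary oracle can compute a random sequence without having PA degree. Greenberg, Miller, and Nies~\cite{GMN} showed that even computing a summable majorant of a priori probability does not require PA degree. When these three tasks are relativized to $P$ and must be solved from every description of $P$, they become equivalent. To our knowledge, neither this equivalence nor the entropy bound has been noted before.

We also show that the phenomenon disappears if ensembles are required to be weakly $2$-random (Theorem~\ref{thm:w2r}).

\subsection{Organization of the paper}

Section~\ref{sec:pre} fixes the notation and the model of computation. Section~\ref{sec:tests} shows that ensembles also pass tests that have access to $P$. In Section~\ref{sec:exist} we define self-sampling spaces and construct one. Section~\ref{sec:entropy} proves the entropy bound, and Section~\ref{sec:char} proves the characterization. Section~\ref{sec:w2r} treats weak $2$-randomness, and Section~\ref{sec:concl} concludes.

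\section{Preliminaries}\label{sec:pre}

\subsection{Basic notation and definitions}

We mostly follow the notation of \cite{T19}; see \cite{N09} for background on computability and randomness. We write $\N=\{0,1,\dots\}$ and $\N^+=\N\setminus\{0\}$. Logarithms are to base $2$. For an alphabet $\Omega$, the sets of finite strings and of infinite sequences are $\Omega^*$ and $\Omega^\infty$. The empty string is $\lambda$, and $\rest{\alpha}{n}=\alpha(1)\dots\alpha(n)$. For $S\subset\Omega^*$, the open set of sequences with a prefix in $S$ is $\osg{S}$. For a measure $\mu$ we abbreviate $\mu(\osg{\sigma})$ to $\mu(\sigma)$. Finite objects are coded by natural numbers without comment.

An oracle machine $\Phi$ with oracle $Z$ prints a finite or infinite sequence $\Phi^Z$ of natural numbers. It is \emph{total on $Z$} if $\Phi^Z$ is infinite. For a finite partial function $\tau$, we say that $\Phi$ \emph{prints $\sigma$ with oracle $\tau$} if it prints $\sigma$ as an initial segment of its output before making any query outside the domain of $\tau$. Numbers are written in binary.

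\subsection{Ensembles}

The sample spaces of \cite{T19} are infinite recursively enumerable (r.e.) sets. Each of them is in computable bijection with $\N$, so we take the sample space to be $\N$. Let $\PS(\N)$ be the set of all $P\colon\N\to[0,1]$ with $\sum_aP(a)=1$. We regard a finite probability space as a $P$ with finite support. We call $P$ \emph{non-degenerate} if $P(a)<1$ for all $a$. Its entropy is $H(P)=-\sum_aP(a)\log P(a)\in[0,\infty]$.

For $\sigma\in\N^*$ put $P(\sigma)=\prod_iP(\sigma(i))$. Let $\lambda_P$ be the product measure on $\N^\infty$, so that $\lambda_P(\sigma)=P(\sigma)$.

\begin{definition}[Ensemble, Tadaki~\cite{T19}]
A sequence $\alpha\in\N^\infty$ is an \emph{ensemble} for $P$ if $\alpha\notin\bigcap_n\osg{S_n}$ whenever $S_1,S_2,\dots$ are uniformly r.e.\ prefix-free subsets of $\N^*$ with $\lambda_P(\osg{S_n})<2^{-n}$.
\end{definition}

We use two facts from \cite[Sections 6 and 7.2]{T19}. The word ``prefix-free'' can be omitted from this definition. Moreover, in an ensemble for $P$ each $a\in\N$ has limiting frequency $P(a)$.

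\subsection{Computability in a sequence of reals}

A \emph{point} is an element of $\R^\N$. In particular, each $P\in\PS(\N)$ is a point, and so is each measure $\mu$ on $\XI$, viewed as the family of its values $\mu(\sigma)$.

\begin{definition}[Description]
A \emph{description} of a point $x$ is a function $D\colon\N\times\N\to\Z$ such that $\abs{D(a,k)-2^kx(a)}<1$ for all $a$ and $k$. The set of descriptions of $x$ is denoted by $\cD(x)$.
\end{definition}

Thus a description rounds each number $2^kx(a)$ up or down in an arbitrary way. Any oracle that supplies rational approximations with prescribed error yields a description. The space $\cD(x)$ is a product of sets with one or two elements, and we give it the compact product topology.

A \emph{box} is a set of points defined by finitely many conditions $p<x(a)<q$ with $p,q\in\Q$. A finite partial function $\tau$ \emph{fits} $x$ if it extends to a description of $x$. The points that a given $\tau$ fits form a box. For an r.e.\ set $W$ of pairs $(n,B)$, where $n\in\N$ and $B$ is a box, put
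\[
W^x=\{n\mid (n,B)\in W\text{ for some }B\text{ containing }x\}.
\]
The sets of the form $W^x$ are called \emph{r.e.\ in $x$}. They have the usual closure properties of r.e.\ sets.

A sequence $f$ of reals is \emph{left-computable in $x$} if $\{(i,q)\in\N\times\Q\mid q<f(i)\}$ is r.e.\ in $x$. A point $y$ is \emph{computable in $x$}, written $y\le_rx$, if both $y$ and $-y$ are left-computable in $x$. Equivalently, one machine turns every description of $x$ into a description of $y$. If $y\le_rx$, then every set r.e.\ in $y$ is r.e.\ in $x$. The classes of the associated equivalence $\equiv_r$ are the continuous degrees \cite{Mi04}.

An open set is \emph{r.e.\ in $x$} if it equals $\osg{S}$ for some $S$ r.e.\ in $x$. Its complement is then \emph{co-r.e.\ in $x$}. For families of sets these notions are always meant uniformly in the index. If $\cC\subset\XI$ is co-r.e.\ in $x$, then by compactness $\{\rho\mid\cC\cap\osg{\rho}=\emptyset\}$ is r.e.\ in $x$.

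The order in which $W^x$ is enumerated depends on the description of $x$, so we cannot speak of its first element. The following lemma serves as a substitute.

\begin{lemma}\label{lem:gauge}
For each $W$ there is a function $t(n,x)\in[0,1]$ such that $t(n,x)>0$ if and only if $n\in W^x$. It is continuous in $x$, and it is computable in $x$ uniformly in $x$ and in an index of $W$.
\end{lemma}

\begin{proof}
For a box $B$, let $\varphi_B(x)$ be the positive part of the minimum of $1$ and the numbers $x(a)-p$ and $q-x(a)$ arising from the conditions of $B$. Enumerate at most one pair of $W$ at each stage $s\ge1$. Let $t(n,x)$ be the sum of $2^{-s}\varphi_B(x)$ over the stages $s$ at which a pair $(n,B)$ appears.
\end{proof}

We call $t$ a \emph{gauge} of $W^x$, and omit $x$ when it is fixed. The next lemma provides the usual conditional a priori probability (compare \cite{G05,BGHRS}).

\begin{lemma}\label{lem:m}
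There is a function $\m(i\mid x)>0$ with $\sum_i\m(i\mid x)\le1$, left-computable in $x$ through one set $W$ for all points $x$, with the following property. If $f\ge0$ is summable and left-computable in $x$, then there is $c$ such that $f(i)\le c\,\m(i\mid x)$ for all $i$.
\end{lemma}

\begin{proof}
Let $t_e$ be the gauge for the $e$th r.e.\ set $W_e$, where $e\ge1$. For $i<s$, let $f_{e,s}(i)$ be the maximum of $q\min\{1,s\,t_e((i,q),x)\}$ over the first $s$ positive rationals $q$. For $i\ge s$, let $f_{e,s}(i)=0$. These values are nondecreasing in $s$. Put
\[
\m(i\mid x)=\sum_{e\ge1}2^{-e}\sum_{s\ge1}\frac{f_{e,s}(i)-f_{e,s-1}(i)}{\bigl(1+\sum_jf_{e,s}(j)\bigr)^2}.
\]
Summed over $i$, the inner series is at most $\int_0^\infty(1+z)^{-2}dz=1$. If $W_e$ witnesses that $f$ is left-computable in $x$, then $f_{e,s}\to f$, and so $\m(i\mid x)\ge2^{-e}f(i)/(1+\sum_jf(j))^2$. Taking $f(i)=2^{-i}$ shows that $\m$ is positive.
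\end{proof}

\section{Tests with access to the probability space}\label{sec:tests}

Throughout this section $P\in\PS(\N)$ is arbitrary. The first lemma carries the argument of Kjos-Hanssen~\cite{KH10} over to a countable alphabet.

For $\beta\in\N^\infty$, let $E_k(\beta)\in\PS(\N)$ be the empirical distribution of $\rest{\beta}{8^k}$. Write $\|\cdot\|$ for the supremum norm, and put $G_k=\{\beta\mid\|E_k(\beta)-P\|>2^{-k}\}$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\lambda_P(G_k)\le\sum_a4^k\,\frac{P(a)}{8^k}=2^{-k}.
\end{equation}

\begin{lemma}\label{lem:solovay}
Let $\alpha$ be an ensemble for $P$.
\begin{enumerate}
\item If the open sets $V_n$ are r.e.\ in $P$ and $\sum_n\lambda_P(V_n)<\infty$, then $\alpha$ lies in only finitely many $V_n$.
\item We have $\|E_k(\alpha)-P\|\le2^{-k}$ for all large $k$. In particular, $\alpha$ computes a description of $P$.
\end{enumerate}
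\end{lemma}

\begin{proof}
(i) Let $V_n=\osg{\{\sigma\mid(n,\sigma)\in W^P\}}$. Put $\beta$ into $V_n'$ if there are $((n,\sigma),B)\in W$ and $k\ge n$ such that $\sigma$ is a prefix of $\beta$ and $B$ contains every $x$ with $\|x-E_k(\beta)\|\le2^{-k}$. The sets $V'_n$ are r.e.\ open without any oracle. We have $V'_n\subset V_n\cup\bigcup_{k\ge n}G_k$, so by \eqref{eq:cheb} there is an integer $c>\sum_n\lambda_P(V'_n)$.

The sequences that lie in at least $c2^j$ of the sets $V_n'$ form an r.e.\ open set of measure less than $2^{-j}$, uniformly in $j$. Hence $\alpha$ lies in only finitely many $V'_n$. Finally, $E_k(\alpha)\to P$ coordinatewise, and a box constrains only finitely many coordinates. Therefore $\alpha\in V_n$ implies $\alpha\in V'_n$.

(ii) Apply (i) to the sets $G_k$.
\end{proof}

A string or sequence over $\N$ is \emph{$c$-incompressible} if $\m(\sigma\mid P)\le cP(\sigma)$ for each of its prefixes $\sigma$. The Levin--Schnorr theorem takes the following form.

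\begin{lemma}\label{lem:LS}
A sequence is an ensemble for $P$ if and only if it is $c$-incompressible for some $c\in\N$.
\end{lemma}

\begin{proof}
The sets $\osg{\{\sigma\mid\m(\sigma\mid P)>2^nP(\sigma)\}}$ are r.e.\ in $P$ and have measure at most $2^{-n}$. By Lemma~\ref{lem:solovay}, an ensemble lies outside one of them.

Conversely, let $S_n$ be as in the definition of an ensemble. The function $f(\sigma)=\sum_{n:\,\sigma\in S_n}nP(\sigma)$ is summable and left-computable in $P$, so $f\le c'\m(\cdot\mid P)$ for some $c'$. If a prefix $\sigma$ of a $c$-incompressible sequence lies in $S_n$, then $P(\sigma)>0$ and $nP(\sigma)\le cc'P(\sigma)$. Thus $n\le cc'$.
\end{proof}

\begin{lemma}\label{lem:kurtz}
If a closed set $\cF\subset\N^\infty$ is co-r.e.\ in $P$ and contains an ensemble for $P$, then $\lambda_P(\cF)>0$.
\end{lemma}

\begin{proof}
Let the complement of $\cF$ be $\osg{S}$, where $S$ is r.e.\ in $P$ with gauge $t$. List $\N^*$ as $\sigma_0,\sigma_1,\dots$, and put
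\[
U_s=\osg{\{\sigma_i\mid i\le s,\ t(\sigma_i)>2^{-s}\}},\qquad
V_s=\N^\infty\setminus\osg{\{\sigma_i\mid i\le s,\ t(\sigma_i)\ge2^{-s}\}}.
\]
Both families are open and r.e.\ in $P$. The sets $U_s$ increase to the complement of $\cF$. The sets $V_s$ decrease and contain $\cF$, and $U_s\cap V_s=\emptyset$. If $\cF$ were null, the sets $\bigcup\{V_s\mid\lambda_P(U_s)>1-2^{-n}\}$ would contain $\cF$. They are r.e.\ in $P$ and have measure at most $2^{-n}$, which contradicts Lemma~\ref{lem:solovay}.
\end{proof}

\section{Self-sampling probability spaces}\label{sec:exist}

We now make the Question precise.

\begin{definition}[Sampler]\label{def:sampler}
A \emph{sampler} for $P\in\PS(\N)$ is a deterministic oracle machine $\Phi$ such that $\Phi^D$ is an ensemble for $P$ for every description $D$ of $P$. We call $P$ \emph{self-sampling} if it is non-degenerate and has a sampler.
\end{definition}

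The output of a sampler may depend on the description. The following proposition shows that it must do so.

\begin{proposition}\label{prop:no}
Let $P$ be non-degenerate. Then no ensemble for $P$ is computable in $P$. Consequently, $P$ is not self-sampling if it is computable, if it has finite support, or if all its values are irrational.
\end{proposition}

\begin{proof}
If $\alpha\le_rP$, then the sets $\osg{\rest{\alpha}{n}}$ are r.e.\ in $P$ and have measure at most $(\max_aP(a))^n$. By Lemma~\ref{lem:solovay}, $\alpha$ is not an ensemble.

In each of the three cases some description $D$ is computable in $P$, and then so is the output of a sampler on $D$. In the first case, take a computable description. In the other two, take $D(a,k)=\lfloor2^kP(a)\rfloor$; if the support is finite, the rational values of $P$ are built into the program.
\end{proof}

In contrast, we have the following theorem.

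\begin{theorem}[Existence of a polynomial-time sampler]\label{thm:exist}
There exist $P\in\PS(\N)$ with $P(a)=\Theta((a+1)^{-2})$ and a sampler $\Phi$ for $P$ that prints its first $n$ outcomes in time polynomial in $n$. The polynomial does not depend on the description.
\end{theorem}

In order to prove Theorem~\ref{thm:exist}, we first reduce the production of an ensemble to the choice of a member of a compact set.

\subsection{Decoding binary sequences into ensembles}

We use the standard interval method of sampling (see \cite{HH97}). Let $P\in\PS(\N)$ and $F(a)=\sum_{b<a}P(b)$. For $\sigma\in\N^*$ define
\[
l(\lambda)=0,\qquad l(\sigma a)=l(\sigma)+P(\sigma)F(a),\qquad I(\sigma)=\bigl(l(\sigma),\,l(\sigma)+P(\sigma)\bigr).
\]
For $u\in\XI$, let $0.u$ be the real with binary expansion $u$. Let $\cK(P)$ be the set of all $u\in\XI$ such that the following hold for every $\sigma\in\N^*$.
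\begin{itemize}
\item[(K1)] The distance from $0.u$ to each of $l(\sigma)$ and $l(\sigma)+P(\sigma)$ is at least $P(\sigma)/\bigl(32(\abs{\sigma}+1)^2\bigr)$.
\item[(K2)] If $0.u\in I(\sigma)$, then $\m(\sigma\mid P)\le8P(\sigma)$.
\end{itemize}

\begin{lemma}\label{lem:K}
Let $P\in\PS(\N)$ be non-degenerate.
\begin{enumerate}
\item The set $\cK(P)$ is co-r.e.\ in $P$, through one set $W$ for all $P$. Its fair-coin measure exceeds $1/2$.
\item For $u\in\cK(P)$ there is a unique $\alpha_u\in\N^\infty$ with $0.u\in I(\rest{\alpha_u}{n})$ for all $n$. It is $8$-incompressible, and hence an ensemble for $P$.
\item One machine computes $\alpha_u$ from $u$ and any description of $P$. Conversely, $u\le_T\alpha_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A violation of (K1) or (K2) consists of strict inequalities, which can be verified from a prefix of $u$ and a box containing $P$. Condition (K1) removes measure at most $\sum_{n\ge0}4/(32(n+1)^2)<1/4$. Condition (K2) removes at most $\sum_\sigma\m(\sigma\mid P)/8\le1/8$.

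(ii) By (K1), $0.u\in I(\lambda)$. If $0.u\in I(\sigma)$, there is a unique $a$ with $l(\sigma a)\le0.u<l(\sigma a)+P(\sigma a)$. Then $P(\sigma a)>0$, so $0.u\in I(\sigma a)$ by (K1). The rest follows from (K2) and Lemma~\ref{lem:LS}.

(iii) To compute $\alpha_u$, search at each step for the $a$ with $0.u\in I(\sigma a)$. Conversely, $\alpha_u$ computes a description of $P$ by Lemma~\ref{lem:solovay}. It therefore computes the intervals $I(\rest{\alpha_u}{n})$, which shrink to $0.u$. A real computes each of its binary expansions.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:exist}}

Put $w_j=1/((j+1)(j+2))$, so that $\sum_{j\ge0}w_j=1$. For $x\in[0,1]^\N$ define $P_x\in\PS(\N)$ by
\begin{equation}\label{eq:Px}
P_x(2j)=w_j\,\frac{1+x(j)}3,\qquad P_x(2j+1)=w_j\,\frac{2-x(j)}3.
\end{equation}
Then $P_x\equiv_rx$ and $P_x(a)=\Theta((a+1)^{-2})$. For $\rho\in\{0,1\}^*$, let $j(\rho)+1$ be the integer with binary notation $1\rho$. The coordinate $x(j(\rho))$ will tell the sampler which way to continue from $\rho$.

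\begin{proof}[Proof of Theorem~\ref{thm:exist}]
First, we choose $P$. By Lemmas~\ref{lem:K}~(i) and \ref{lem:gauge}, there are continuous functions $t_\rho\colon[0,1]^\N\to[0,1]$ such that $t_\rho(x)>0$ if and only if $\cK(P_x)\cap\osg{\rho}=\emptyset$. Define a continuous map $\Gamma$ of $[0,1]^\N$ into itself by letting $\Gamma(x)(j(\rho))$ be the element of $[0,1]$ nearest to
\[
x(j(\rho))+t_{\rho0}(x)-t_{\rho1}(x).
\]
By Schauder's theorem, every continuous map of the Hilbert cube into itself has a fixed point. Let $\Gamma(x)=x$ and $P=P_x$. Then, for $i\in\{0,1\}$,
\begin{equation}\label{eq:guide}
\text{if $\cK(P)$ meets $\osg{\rho i}$ but not $\osg{\rho(1-i)}$, then $x(j(\rho))=i$.}
\end{equation}

Next, we define the sampler. Given a description $D$, it generates the bits of a sequence $u$ as they are needed. Suppose that it has generated $\rho$, and let $j=j(\rho)$. One query gives $P(2j)$ with error less than $w_j/6$, and hence a rational $q$ with $\abs{q-x(j)}<1/2$. The next bit is $1$ if $q\ge1/2$ and $0$ otherwise. By \eqref{eq:guide} and induction, every prefix of $u$ extends to a member of the nonempty closed set $\cK(P)$. Hence $u\in\cK(P)$. Generating $m$ bits takes time polynomial in $m$ and involves only sample points below $2^{m+1}$.

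The sampler prints $\alpha=\alpha_u$, which is an ensemble by Lemma~\ref{lem:K}. Suppose that it has printed $\sigma=\rest{\alpha}{n-1}$. For $b=1,2,\dots$ it compares $0.u$ with $l(\sigma b)$, computing both to $1,2,\dots$ binary places until they are separated. At the first $b$ with $0.u<l(\sigma b)$, it prints $b-1$.

Finally, we bound the running time. Let $a=\alpha(n)$ and $j=\lfloor a/2\rfloor$. Condition (K1) for $\sigma$ gives
\[
\frac1{32n^2}<1-F(a)\le\frac1{j+1}.
\]
Therefore $a<64n^2$ and $P(a)\ge w_j/3\ge2^{-12}n^{-4}$. All the numbers $l(\sigma b)$ lie outside $I(\sigma a)$. By (K1) for $\sigma a$, their distance from $0.u$ is thus at least
\begin{equation}\label{eq:delta}
\delta_n=2^{-19}n^{-6}P(\rest{\alpha}{n-1}).
\end{equation}
So there are at most $64n^2$ comparisons, and each ends within $\log(1/\delta_n)+O(1)$ binary places. Since $P(\alpha(i))\ge2^{-12}i^{-4}$ for all $i$, we have $\log(1/\delta_n)=O(n\log(n+1))$. Each $l(\sigma b)$ that is used is a sum of $O(n^3)$ products of at most $n$ values $P(a')$ with $a'<64n^2$. It can therefore be computed to the required precision in polynomial time. This completes the proof.
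\end{proof}

\section{Entropy as the cost of sampling}\label{sec:entropy}

The sampler just constructed makes polynomially many queries, but it asks about sample points with exponentially large indices. In this section we show that this cannot be avoided.

\begin{definition}[Reach]
Let $\Phi$ be a sampler for $P$, and let $D\in\cD(P)$. The \emph{reach} $R_\Phi(D,n)$ is the least $r\in\N^+$ such that every query $(a,k)$ made by $\Phi$ with oracle $D$ before printing its $n$th outcome satisfies $a<r$.
\end{definition}

\begin{theorem}[The entropy bound]\label{thm:lower}
Let $P$ be non-degenerate, and let $\Phi$ be a sampler for $P$. Then
\[
\liminf_{n\to\infty}\frac{\log R_\Phi(D,n)}n\ge H(P)
\]
for all $D$ in a dense open subset of $\cD(P)$. If there is one $c$ such that $\Phi^D$ is $c$-incompressible for every $D\in\cD(P)$, then the inequality holds for every $D\in\cD(P)$.
\end{theorem}

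In order to prove Theorem~\ref{thm:lower}, we need the following lemma. It says that a search depending on $d$ reals can be made independent of their description with about $\log d$ bits of advice. The device of shifting coordinates to make them irrational is due to Miller (see \cite[Lemma~3.4]{KP}).

\begin{lemma}\label{lem:dim}
Let $d\colon\N^+\to\N^+$ be computable. Let $W$ be an r.e.\ set of pairs $((n,i),B)$ in which $B$ constrains only coordinates below $d(n)$. For every point $x$ there is $c$ with the following property: whenever $S_n=\{i\mid(n,i)\in W^x\}$ is nonempty, it contains an $i$ with
\[
\m(i\mid x)\ge\frac1{c\,n^2d(n)}.
\]
\end{lemma}

\begin{proof}
For $n\in\N^+$ and $0\le j\le d(n)$, consider the following procedure. At stage $k$, search for integers $z_a$, for $a<d(n)$, with
\[
z_a<2^k\bigl(x(a)+j\sqrt2\bigr)<z_a+1.
\]
The corresponding weak inequalities define a closed cube containing $x$. Check whether this cube is contained in $B$ for some pair $((n,i),B)$ among the first $k$ pairs of $W$. If so, return $i$ for the first such pair. Otherwise, go to stage $k+1$.

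The integers $z_a$ are unique when they exist. Hence the returned value $i(n,j)$, if any, does not depend on the description of $x$, and the relation $i(n,j)=i$ is r.e.\ in $x$. For each $a$, the number $x(a)+j\sqrt2$ is rational for at most one $j$. So for some $j\le d(n)$ these numbers are irrational for all $a<d(n)$. For this $j$ the procedure returns an element of $S_n$ whenever $S_n\ne\emptyset$.

Let $f(i)$ be the sum of $1/(n^2d(n))$ over all $(n,j)$ with $i(n,j)=i$. Then $f$ is left-computable in $x$ and $\sum_if(i)\le2\sum_nn^{-2}$. The result follows from Lemma~\ref{lem:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $c\in\N$, let $\cD_c$ be the set of $D\in\cD(P)$ for which $\Phi^D$ is $c$-incompressible. These sets are closed, and they cover $\cD(P)$ by Lemma~\ref{lem:LS}. By the Baire category theorem, the union of their interiors is dense. Both assertions follow if we prove the inequality for $D$ in the interior of some $\cD_c$. Fix a finite $\tau_0\subset D$ such that all descriptions extending $\tau_0$ lie in $\cD_c$.

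Let $0<h<h'<H(P)$ with $h,h'\in\Q$. Choose $b$ larger than every sample point occurring in $\tau_0$, and so large that $-\sum_{a<b}P(a)\log P(a)>h'$. Let $P_{<b}(\sigma)$ be the product of those $P(\sigma(i))$ for which $\sigma(i)<b$. Put $d(n)=b+2^{\lceil hn\rceil}$. Let $S_n$ be the set of all $\sigma\in\N^n$ such that
\begin{enumerate}
\item $P_{<b}(\sigma)<2^{-h'n}$, and
\item $\Phi$ prints $\sigma$ with some finite oracle $\tau\supset\tau_0$ that fits $P$ and involves only sample points below $d(n)$.
\end{enumerate}
These sets have the form required in Lemma~\ref{lem:dim}, with $x=P$. Every $\sigma\in S_n$ is $c$-incompressible, so
\[
\m(\sigma\mid P)\le cP(\sigma)\le cP_{<b}(\sigma)\le c\,2^{-h'n}.
\]
Since $n^2d(n)2^{-h'n}\to0$, Lemma~\ref{lem:dim} shows that $S_n$ is empty for all large $n$.

On the other hand, each $a<b$ has limiting frequency $P(a)$ in the ensemble $\Phi^D$. Hence $\rest{\Phi^D}{n}$ satisfies (i) for all large $n$. It must then fail (ii), and so $R_\Phi(D,n)>d(n)\ge2^{hn}$. Since $h<H(P)$ was an arbitrary positive rational, this completes the proof.
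\end{proof}

\begin{theorem}\label{thm:sharp}
For the space $P$ and the sampler $\Phi$ constructed in the proof of Theorem~\ref{thm:exist}, we have $\lim_nn^{-1}\log R_\Phi(D,n)=H(P)<\infty$ for every $D\in\cD(P)$.
\end{theorem}

\begin{proof}
All outputs are $8$-incompressible, so the lower bound follows from Theorem~\ref{thm:lower}.

Let $\alpha=\Phi^D$. The first $n$ outcomes use at most $\log(1/\delta_n)+O(1)$ bits of $u$, and all other queries concern sample points below $64n^2$. By \eqref{eq:delta}, therefore, $R_\Phi(D,n)=O(n^6/P(\rest{\alpha}{n}))$. The random variable $a\mapsto-\log P(a)$ has mean $H(P)$ and a finite fourth moment. For rational $h>H(P)$, the sets $\{\beta\mid P(\rest{\beta}{n})<2^{-hn}\}$ thus have measure $O(n^{-2})$. They are r.e.\ in $P$, so by Lemma~\ref{lem:solovay} we have $P(\rest{\alpha}{n})\ge2^{-hn}$ for all large $n$. This gives the upper bound.
\end{proof}

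\section{Equivalent characterizations of self-sampling spaces}\label{sec:char}

We need two more notions. The first is a real-valued relative of being PA relative to oneself (compare \cite{GKMS}).

\begin{definition}[Self-separating point]
A point $x$ is \emph{self-separating} if, for any disjoint sets $A_0,A_1\subset\N$ that are r.e.\ in $x$, there is $y\in[0,1]^\N$ with $y\le_rx$ such that $y(n)=i$ whenever $n\in A_i$.
\end{definition}

A \emph{uniform test} assigns a value $T(\mu,\beta)\in[0,\infty]$ to each probability measure $\mu$ on $\XI$ and each $\beta\in\XI$, subject to two conditions. We require $\int T(\mu,\beta)\,d\mu(\beta)\le1$. We also require the sets $\{\beta\mid T(\mu,\beta)>q\}$, for positive rational $q$, to be open and r.e.\ in $\mu$ through one set $W$ for all $\mu$.

\begin{definition}[Neutral measure, Levin~\cite{L76}]
A probability measure $\mu$ on $\XI$ is \emph{neutral} if $T(\mu,\beta)<\infty$ for every uniform test $T$ and every $\beta\in\XI$.\footnote{One sometimes requires each $T(\mu,\cdot)$ to be bounded. The measure constructed in Subsection~\ref{sub:neutral} has this stronger property, so Theorem~\ref{thm:main} holds under either convention.}
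\end{definition}

\begin{theorem}[Characterization of self-sampling spaces]\label{thm:main}
Let $P\in\PS(\N)$ be non-degenerate. Then the following conditions are equivalent.
\begin{enumerate}
\item $P$ is self-sampling.
\item Every description of $P$ computes an ensemble for $P$.
\item The Turing degrees of the ensembles for $P$ are exactly the degrees that compute a description of $P$.
\item The Turing degrees of the ensembles for $P$ are closed upward.
\item The Turing degrees of the ensembles for $P$ are closed under join.
\item There are $y\le_rP$ and $c$ such that $\m(i\mid P)\le y(i)\le c\,\m(i\mid P)$ for all $i$.
\item $P$ is self-separating.
\item $P\equiv_r\mu$ for some neutral measure $\mu$.
\end{enumerate}
\end{theorem}

The implications (i) $\Rightarrow$ (ii) and (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v) are immediate. The next five subsections prove
\[
\text{(ii)}\Rightarrow\text{(vi)},\quad
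\text{(vi)}\Rightarrow\text{(vii)},\quad
\text{(vii)}\Rightarrow\text{(i) and (iii)},\quad
\text{(v)}\Rightarrow\text{(vii)},\quad
\text{(vii)}\Rightarrow\text{(viii)}\Rightarrow\text{(vi)}.
\]
Note that, by Lemma~\ref{lem:m}, condition (vi) holds as soon as some summable $y\le_rP$ majorizes $\m(\cdot\mid P)$.

\subsection{From ensembles to a priori probability}

Let the description vary, and consider all the outputs. They carry a measure that is computable in $P$. Suitable events must be null for this measure, and Bessel's inequality limits the total weight of the events that can be so rare. Coding weights by independent events is a technique of Kjos-Hanssen, Miller, and Solomon~\cite{KMS12}; compare also the covering properties in \cite{GMN}.

\begin{proof}[Proof of \textup{(ii) $\Rightarrow$ (vi)}]
First, we find a tree of ensembles. For a machine $\Phi$ and $c\in\N$, consider the set of $D\in\cD(P)$ for which $\Phi^D$ is infinite and $c$-incompressible. By (ii) and Lemma~\ref{lem:LS}, these countably many sets cover $\cD(P)$. By the Baire category theorem, we can fix $\Phi$, $c$, and a finite $\tau_0$ fitting $P$ such that the corresponding set is dense among the descriptions extending $\tau_0$.

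Let $S$ be the set of strings that $\Phi$ prints with some finite oracle $\tau\supset\tau_0$ fitting $P$. Then $S$ is r.e.\ in $P$, nonempty, and closed under prefixes. By density, each of its elements is $c$-incompressible and has a proper extension in $S$. Thus the set $\cF$ of infinite paths through $S$ is a nonempty closed set of ensembles.

Let $t$ be a gauge of $S$. Define a probability measure $\nu$ on $\N^\infty$ by $\nu(\lambda)=1$ and
\[
\nu(\sigma a)=\nu(\sigma)\,\frac{2^{-a}t(\sigma a)}{\sum_b2^{-b}t(\sigma b)}\quad\text{if }\sigma\in S,\qquad \nu(\sigma a)=0\quad\text{otherwise}.
\]
Then $\nu(\sigma)>0$ exactly when $\sigma\in S$, so $\nu(\cF)=1$. The values $\nu(\sigma)$ are left-computable in $P$: wait until $\sigma$ appears in $S$, and then evaluate the formula. For a decidable set $C\subset\N^n$, both $\nu(\osg{C})$ and $\nu(\osg{\N^n\setminus C})$ are therefore left-computable in $P$. Their sum is $1$, so they are computable in $P$, uniformly in $n$ and $C$.

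Next, we restrict $\nu$ to a suitable cylinder. Fix $a$ such that $p=P(a)$ satisfies $0<p<1$. Computably choose pairwise disjoint sets $J(i,l)\subset\N^+$ of size $l$, for $i\in\N$ and $l\in\N^+$. Put
\[
C(i,l)=\{\beta\mid\beta(n)=a\text{ for all }n\in J(i,l)\},\qquad A=\{(i,l)\mid p^l<\m(i\mid P)\}.
\]
Under $\lambda_P$ the events $C(i,l)$ are independent and have probability $p^l$. The set $A$ is r.e.\ in $P$, and $\sum_{(i,l)\in A}p^l\le1/(1-p)$. The decreasing sets $V_k=\osg{\{\sigma\mid\nu(\sigma)>2^kP(\sigma)\}}$ are also r.e.\ in $P$, and $\lambda_P(V_k)\le2^{-k}$. By Lemma~\ref{lem:solovay}, $\cF$ is the union of the closed sets
\[
\cF_k=\cF\setminus\Bigl(V_k\cup\bigcup\{C(i,l)\mid(i,l)\in A,\ i\ge k\}\Bigr).
\]
The Baire category theorem, now applied to $\cF$, gives $k$ and $\rho\in S$ with $\cF\cap\osg{\rho}\subset\cF_k$. Let $\nu'$ be $\nu$ conditioned on $\osg{\rho}$. Then
\begin{equation}\label{eq:null}
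\nu'(C(i,l))=0\qquad\text{whenever $(i,l)\in A$ and $i\ge k$.}
\end{equation}
Every extension $\sigma$ of $\rho$ either has $\nu(\sigma)=0$ or is a prefix of a member of $\cF_k$. In both cases $\nu(\sigma)\le2^kP(\sigma)$. Hence $\nu'$ has a bounded density $g$ with respect to $\lambda_P$.

Finally, we define $y$. The functions $p^{-l/2}(1_{C(i,l)}-p^l)$ are pairwise orthogonal in $L^2(\lambda_P)$ and have norm at most $1$. Their squared inner products with $g$ are
\[
z(i,l)=\frac{\bigl(\nu'(C(i,l))-p^l\bigr)^2}{p^l}.
\]
These numbers are computable in $P$, and Bessel's inequality gives $\sum_{i,l}z(i,l)\le\int g^2d\lambda_P<\infty$. Put $y(i)=1$ for $i<k$, and
\[
y(i)=\frac1p\,\sup_{l\ge1}\,\min\{z(i,l),p^l\}\qquad\text{for }i\ge k.
\]
Then $y$ is summable. It is computable in $P$, because the $l$th term of the supremum is at most $p^l$. Given $i\ge k$, take the least $l\ge1$ with $(i,l)\in A$. By \eqref{eq:null} we have $z(i,l)=p^l$, so $y(i)\ge p^{l-1}\ge\m(i\mid P)$. This completes the proof.
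\end{proof}

\subsection{From a priori probability to separation}

Fix disjoint sets $A_0,A_1$ that are r.e.\ in $P$. Say that $w\in\{0,1\}^k$ \emph{hits} $\sigma\in\N^k$ if $\sigma(j)\in A_{w(j)}$ for all $j\le k$. At most one $w$ hits a given $\sigma$. A \emph{$k$-avoider} is a set $R\subset\N^k\times\{0,1\}^k$, r.e.\ in $P$, such that every $\sigma\in\N^k$ occurs in some pair of $R$, and $w$ does not hit $\sigma$ for any $(\sigma,w)\in R$.

The next lemma adapts the argument that bounded diagonally non-computable functions have PA degree \cite{J89}.

\begin{lemma}\label{lem:avoid}
If a $k$-avoider exists for some $k\ge1$, then there is $y\in[0,1]^\N$ with $y\le_rP$ such that $y(n)=i$ whenever $n\in A_i$.
\end{lemma}

\begin{proof}
Let $R$ be a $k$-avoider with $k>1$. Let $R'$ be the set of pairs $(\sigma,w)\in\N^{k-1}\times\{0,1\}^{k-1}$ such that $(\sigma n,wi)\in R$ for some $i\in\{0,1\}$ and $n\in A_i$. If every $\sigma$ occurs in a pair of $R'$, then $R'$ is a $(k-1)$-avoider. Otherwise, fix a $\sigma$ that does not occur. Then $\{(n,i)\mid(\sigma n,wi)\in R\text{ for some }w\}$ is a $1$-avoider.

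By induction there is a $1$-avoider. Let $t$ be its gauge. Then $t(n,0)+t(n,1)>0$ for all $n$, and $t(n,i)=0$ for $n\in A_i$. Put $y(n)=t(n,0)/(t(n,0)+t(n,1))$.
\end{proof}

The counting step below is similar to the one used for plain complexity in \cite{KMS11}.

\begin{proof}[Proof of \textup{(vi) $\Rightarrow$ (vii)}]
Let $y$ be as in (vi), evaluated on codes of pairs $(\sigma,w)$. For $\sigma\in\N^*$ put $s(\sigma)=\sum_{w\in\{0,1\}^{\abs{\sigma}}}y(\sigma,w)$. Let $f(\sigma,w)=s(\sigma)$ if $w$ hits $\sigma$, and let $f$ be $0$ elsewhere. Then $f$ is left-computable in $P$, and $\sum f\le\sum y<\infty$. By Lemma~\ref{lem:m} there is $c'\in\N^+$ with $f\le c'y$. This constant serves for all lengths of $\sigma$.

Choose $k$ with $2^k>c'$, and put
\[
R=\{(\sigma,w)\in\N^k\times\{0,1\}^k\mid c'y(\sigma,w)<s(\sigma)\}.
\]
This set is r.e.\ in $P$. If $w$ hits $\sigma$, then $s(\sigma)=f(\sigma,w)\le c'y(\sigma,w)$, so $(\sigma,w)\notin R$. For each $\sigma\in\N^k$, some $w$ satisfies $y(\sigma,w)\le2^{-k}s(\sigma)$, and then $(\sigma,w)\in R$ since $s(\sigma)>0$. Thus $R$ is a $k$-avoider, and Lemma~\ref{lem:avoid} applies.
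\end{proof}

\subsection{From separation to ensembles of prescribed degree}

\begin{lemma}\label{lem:select}
Let $P$ be self-separating.
\begin{enumerate}
\item For any sets $A_0,A_1$ r.e.\ in $P$, there is $y\in[0,1]^\N$ with $y\le_rP$ such that $y(n)=i$ whenever $n\in A_i\setminus A_{1-i}$.
\item Let the closed sets $\cC_e\subset\XI$ be co-r.e.\ in $P$. One machine, given $e$ and any description of $P$, prints a member of $\cC_e$ whenever $\cC_e\ne\emptyset$.
\item For every nonempty $\cC\subset\XI$ co-r.e.\ in $P$, there is a probability measure $\nu\le_rP$ with $\nu(\cC)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_i$ be a gauge of $A_i$. Apply the definition to the disjoint sets $\{n\mid t_i(n)>t_{1-i}(n)\}$.

(ii) Apply (i) to $A_i=\{(e,\rho)\mid\cC_e\cap\osg{\rho(1-i)}=\emptyset\}$. The resulting $y$ satisfies $y(e,\rho)=i$ whenever $\cC_e$ meets $\osg{\rho i}$ but not $\osg{\rho(1-i)}$. Having printed $\rho$, the machine computes $y(e,\rho)$ with error less than $1/2$. It prints $1$ if the result is at least $1/2$, and $0$ otherwise. By induction, every printed string extends to a member of $\cC_e$.

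(iii) Take $y$ as in (ii) for the single set $\cC$. Put $\nu(\lambda)=1$, $\nu(\rho1)=\nu(\rho)y(\rho)$, and $\nu(\rho0)=\nu(\rho)(1-y(\rho))$. Every string of positive measure extends to a member of $\cC$.
\end{proof}

To obtain condition (iii) of the theorem we use the coding method of Ku\v{c}era~\cite{Ku85} and G\'acs~\cite{G86}. The additional difficulty is that the encoder and the decoder hold different descriptions of $P$. We therefore label the nodes by a function computable in $P$, on which they agree.

\begin{proof}[Proof of \textup{(vii) $\Rightarrow$ (i) and (iii)}]
Condition (i) follows from Lemma~\ref{lem:select}~(ii), applied to $\cK(P)$, together with Lemma~\ref{lem:K}.

We prove (iii). Every ensemble computes a description by Lemma~\ref{lem:solovay}. Conversely, let $Z\in\XI$ compute a description of $P$. We construct an ensemble that is Turing equivalent to $Z$.

Put $\ell_0=0$ and $\ell_{n+1}=\ell_n+n+3$. The \emph{successors} of a binary string of length $\ell_n$ are its extensions of length $\ell_{n+1}$. Call a string $\rho$ of length $\ell_n$ \emph{rich} if the relative fair-coin measure of $\cK(P)$ in $\osg{\rho}$ is at least $2^{-n-1}$. The empty string is rich, and the strings that are not rich form a set r.e.\ in $P$. A rich string has at least two rich successors, since otherwise the relative measure would be at most $2^{-n-3}+2^{-n-2}<2^{-n-1}$.

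Let $A_0$ be the set of successors that have no rich sibling before them in lexicographic order. Let $A_1$ be the set of those that have no rich sibling after them. Both sets are r.e.\ in $P$. Let $y$ be given by Lemma~\ref{lem:select}~(i). If $\rho$ is rich, then $y$ is $0$ at its first rich successor and $1$ at its last. Hence the sets
\[
\cC_{\rho,i}=\osg{\{\rho'\mid\rho'\text{ is a rich successor of }\rho\text{ and }y(\rho')=i\}},\qquad i\in\{0,1\},
\]
are nonempty for rich $\rho$. They are co-r.e.\ in $P$.

By Lemma~\ref{lem:select}~(ii), $Z$ computes rich strings $\rho_0=\lambda,\rho_1,\rho_2,\dots$, each a successor of the previous one, with $y(\rho_n)=Z(n)$ for $n\ge1$. Their limit $u$ lies in the closed set $\cK(P)$. By Lemma~\ref{lem:K}, $\alpha_u$ is an ensemble and $\alpha_u\le_TZ$. Conversely, $\alpha_u$ computes $u$ and some description of $P$. It thus computes $Z(n)=y(\rest{u}{\ell_n})$ for every $n$. This completes the proof.
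\end{proof}

\subsection{From closure under join to separation}

This step combines the hyperimmune-free basis construction and the majority vote argument of Jockusch and Soare~\cite{JS72}. The idea of reaching a PA degree by joining two random sequences is from \cite{BLN}.

\begin{proof}[Proof of \textup{(v) $\Rightarrow$ (vii)}]
Let $A_0,A_1$ be disjoint and r.e.\ in $P$. After a shift we may assume that they are subsets of $\N^+$. Let $\mathcal{S}$ be the set of $s\in\XI$ such that $s(n)=i$ whenever $n\in A_i$. It is nonempty and co-r.e.\ in $P$.

Let $X$ be the space of triples $(D,u,v)$, where $u,v\in\XI$ and $D$ is a table of integers with $0\le D(a,k)\le2^k$. It is computably homeomorphic to $\XI$. Let $\cC_0\subset X$ be defined by the conditions
\[
\abs{D(a,k)-2^kP(a)}\le1/2\ \text{ for all }a,k,\qquad u,v\in\cK(P),\qquad u+v\in\mathcal{S},
\]
where $u+v$ is the bitwise sum modulo $2$. This set is co-r.e.\ in $P$. It is nonempty, because for $s\in\mathcal{S}$ the sets $\cK(P)$ and $\cK(P)+s$ both have measure greater than $1/2$.

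List the oracle machines as $\Phi_0,\Phi_1,\dots$. Suppose that $\cC_e$ is defined. If, for some $n$, there is $Y\in\cC_e$ on which $\Phi_e$ prints fewer than $n$ symbols, fix such an $n$ and let $\cC_{e+1}$ be the set of all these $Y$. Otherwise, put $\cC_{e+1}=\cC_e$. Each $\cC_e$ is nonempty and co-r.e.\ in $P$; no uniformity in $e$ is needed. By compactness, choose $Z=(D,u,v)\in\bigcap_e\cC_e$. Any machine that is total on $Z$ is then total on all of $\cC_e$ for large $e$.

By (v), some ensemble $\gamma$ is Turing equivalent to the join of $\alpha_u$ and $\alpha_v$. By Lemma~\ref{lem:K}~(iii), there are machines $\Phi$ and $\Psi$ with $\Phi^Z=\gamma$ and $\Psi^\gamma=u+v$. We may assume that $\Psi$ prints only bits. Choose $e$ such that $\Phi$ and its composition with $\Psi$ are total on $\cC_e$, and put
\[
\cC=\{Y\in\cC_e\mid\Psi^{\Phi^Y}\in\mathcal{S}\},\qquad\cF=\{\Phi^Y\mid Y\in\cC\}.
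\]
Then $\cC$ is co-r.e.\ in $P$, and $\cF$ is compact. A cylinder $\osg{\sigma}$ misses $\cF$ exactly when $X$ is covered by the complement of $\cC$ together with the open set of oracles on which $\Phi$ prints a string incomparable with $\sigma$. By compactness of $X$, this condition is r.e.\ in $P$. So $\cF$ is co-r.e.\ in $P$. Since $\gamma\in\cF$, Lemma~\ref{lem:kurtz} gives $\lambda_P(\cF)>0$.

Cover $\cF$ by disjoint cylinders of total measure less than $\frac32\lambda_P(\cF)$. One of them, say $\osg{\sigma}$, satisfies $\lambda_P(\cF\cap\osg{\sigma})>\frac23P(\sigma)$. Put
\[
R=\Bigl\{(n,i)\Bigm|\lambda_P\bigl(\{\beta\in\osg{\sigma}\mid\Psi^\beta(n)=1-i\}\bigr)>\tfrac13P(\sigma)\Bigr\}.
\]
This set is r.e.\ in $P$. Since $\Psi$ is total on $\cF$, every $n\in\N^+$ occurs in a pair of $R$. If $n\in A_i$, then $\Psi^\beta(n)=i$ for all $\beta\in\cF$, so $(n,i)\notin R$. Thus $R\cup\{(0,0)\}$ is a $1$-avoider, and Lemma~\ref{lem:avoid} completes the proof.
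\end{proof}

\subsection{Neutral measures}\label{sub:neutral}

\begin{proof}[Proof of \textup{(vii) $\Rightarrow$ (viii)}]
For $\rho\in\{0,1\}^*$, let $M(\rho)$ be the sum of $\m(\rho'\mid P)$ over all binary strings $\rho'$ having $\rho$ as a prefix. Let $\mathcal{N}$ be the set of probability measures $\mu$ on $\XI$ such that
\begin{equation}\label{eq:N}
\mu(\rho)\ge\frac{M(\rho)}3\quad\text{for all }\rho,\qquad
\mu(1^a00)=\frac{1+P(a)}3\,\mu(1^a0)\quad\text{for all }a\in\N.
\end{equation}

First, we check that $\mathcal{N}\ne\emptyset$. For each $\rho$, place mass $\m(\rho\mid P)$ at $\rho000\dots$, and normalize. This gives a probability measure $\mu_0\ge M$ that vanishes on $\{111\dots\}$. Starting from $\mu_0/3$, add mass to $\osg{1^a00}$ and $\osg{1^a01}$ until their masses are $\frac{1+P(a)}3\mu_0(1^a0)$ and $\frac{2-P(a)}3\mu_0(1^a0)$, respectively. This is possible because both coefficients are at least $1/3$. The result lies in $\mathcal{N}$.

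Next, we find a member of $\mathcal{N}$ that is computable in $P$. Split each $\xi\in\XI$ computably into subsequences $\xi_\rho$, one for each binary string $\rho$. Define a probability measure $\mu_\xi$ by $\mu_\xi(\rho1)=\mu_\xi(\rho)\cdot0.\xi_\rho$. Every probability measure arises in this way, so $\{\xi\mid\mu_\xi\in\mathcal{N}\}$ is nonempty. It is co-r.e.\ in $P$. By Lemma~\ref{lem:select}~(iii), it carries a probability measure $\nu\le_rP$.

Put $\mu=\int\mu_\xi\,d\nu(\xi)$. The functions $\xi\mapsto\mu_\xi(\rho)$ are uniformly computable on $\XI$, so $\mu\le_rP$. The conditions \eqref{eq:N} are preserved by averaging, so $\mu\in\mathcal{N}$. The first condition gives $\mu(1^a0)>0$, and the second then gives $P\le_r\mu$.

Finally, we show that $\mu$ is neutral. Let $T$ be a uniform test. Write $\{\beta\mid T(\mu,\beta)>4^n\}=\osg{S_n}$, where the sets $S_n$ are r.e.\ in $\mu$ and hence in $P$. Let $t(n,\rho)$ be a gauge for them. When $S_n\ne\emptyset$, let $\pi_n$ be the probability distribution on $S_n$ proportional to $4^{-\abs{\rho}}t(n,\rho)$. The function $\sum_{n:\,S_n\ne\emptyset}2^{-n}\pi_n$ is summable and left-computable in $P$. It is therefore at most $c\,\m(\cdot\mid P)$ for some $c$. If $S_n\ne\emptyset$, then
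\[
2^{-n}\le c\sum_{\rho\in S_n}\m(\rho\mid P)\le3c\,\mu(\osg{S_n})\le3c\,4^{-n},
\]
where the second inequality follows by applying \eqref{eq:N} to the minimal strings of $S_n$. Hence $S_n=\emptyset$ for large $n$, and $T(\mu,\cdot)$ is bounded.
\end{proof}

\begin{proof}[Proof of \textup{(viii) $\Rightarrow$ (vi)}]
The function $T(\mu,\beta)=\sup_n\m(\rest{\beta}{n}\mid\mu)/\mu(\rest{\beta}{n})$ is a uniform test, where a fraction with denominator $0$ is $\infty$. Let $\mu\equiv_rP$ be neutral. By the Baire category theorem, $T(\mu,\cdot)$ is bounded on some cylinder $\osg{\rho}$. So there is $c$ with $\m(\rho1^i0\mid\mu)\le c\,\mu(\rho1^i0)$ for all $i$.

The function that sends $\rho1^i0$ to $\m(i\mid P)$, and is $0$ elsewhere, is summable and left-computable in $\mu$. By Lemma~\ref{lem:m}, there is therefore $c'\in\N$ with $\m(i\mid P)\le c'\mu(\rho1^i0)$ for all $i$. The right-hand side is summable and computable in $P$. This gives (vi), and completes the proof of Theorem~\ref{thm:main}.
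\end{proof}

\subsection{Two consequences}

Recall that a Turing degree is \emph{PA} if it computes a member of every nonempty co-r.e.\ closed subset of $\XI$.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item The self-sampling spaces are dense in $\PS(\N)$ for the total variation distance.
\item A Turing degree contains an ensemble for some self-sampling space if and only if it is PA.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $P$ be as in Theorem~\ref{thm:exist}. Consider the spaces $(1-\varepsilon)Q+\varepsilon P$, where $\varepsilon\in(0,1)$ is rational and $Q$ has finite support and rational values. They are dense and non-degenerate, and they have the continuous degree of $P$. By Theorem~\ref{thm:main}, they are self-sampling.

(ii) An ensemble for a self-sampling space computes a description of that space, so it has PA degree by Theorem~\ref{thm:main} and Lemma~\ref{lem:select}~(ii). Conversely, Day and Miller~\cite{DM13} proved that every PA degree computes a description of some neutral measure $\mu$. List the values of $\mu$ as a point $x\in[0,1]^\N$. The space $P_x$ of \eqref{eq:Px} satisfies condition (viii) of Theorem~\ref{thm:main}, and hence conditions (i) and (iii).
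\end{proof}

\section{Weak 2-randomness}\label{sec:w2r}

A sequence is \emph{weakly $2$-random} for $P$ if it lies in no $\lambda_P$-null $\Pi^0_2$ subset of $\N^\infty$. As in the definition of an ensemble, the $\Pi^0_2$ sets here have no oracle. For this stronger notion the Question has a negative answer.

\begin{theorem}\label{thm:w2r}
Let $P\in\PS(\N)$ be non-degenerate. Then the description $D_P(a,k)=\lfloor2^kP(a)\rfloor$ computes no sequence that is weakly $2$-random for $P$.
\end{theorem}

\begin{proof}
Suppose that $\alpha=\Phi^{D_P}$ is weakly $2$-random. Then $\alpha$ is an ensemble. By Lemma~\ref{lem:solovay}~(ii), there is $k_0$ such that $\alpha$ belongs to the $\Pi^0_1$ set
\[
\mathcal{G}=\{\beta\mid\|E_k(\beta)-E_l(\beta)\|\le2^{1-k}\text{ for all }l\ge k\ge k_0\}.
\]
On $\mathcal{G}$, the point $Q_\beta=\lim_kE_k(\beta)$ is uniformly computable from $\beta$. Let $\mathcal{H}$ be the set of $\beta\in\mathcal{G}$ such that every string printed by $\Phi$ with oracle $D_{Q_\beta}$ is a prefix of $\beta$. For finite $\tau$, the condition $\tau\subset D_{Q_\beta}$ is, on $\mathcal{G}$, a finite Boolean combination of $\Sigma^0_1$ conditions on $\beta$, uniformly in $\tau$. Hence $\mathcal{H}$ is $\Pi^0_2$, and it contains $\alpha$.

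By the strong law of large numbers, almost every $\beta\in\mathcal{H}$ has $Q_\beta=P$, and is therefore equal to $\alpha$. Since $\lambda_P$ has no atoms, $\mathcal{H}$ is null. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For conditional probability and independence, Tadaki~\cite{T19} found that countably infinite sample spaces behave like finite ones. The relation between a space and its ensembles is a point at which the two cases differ. For a non-degenerate finite space, an ensemble always contains something that the probabilities do not supply. For a self-sampling space, every table of approximate probabilities is Turing equivalent to an ensemble.

This bears on the application to quantum mechanics announced in \cite{T19}. Let $P$ be as in Theorem~\ref{thm:exist}, and let $e_0,e_1,\dots$ be an orthonormal basis of a Hilbert space. From approximations to the amplitudes of the state $\sum_a\sqrt{P(a)}\,e_a$, a deterministic algorithm prints an ensemble for repeated measurements in that basis. This does not contradict the thesis that actual outcomes form an ensemble. It shows that, with infinitely many possible outcomes, being an ensemble does not certify that a record was produced by more than a calculation from the state. By Theorem~\ref{thm:w2r}, if records must be weakly $2$-random, then no such calculation succeeds for all roundings of a non-degenerate distribution.

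\begin{thebibliography}{99}

\bibitem{BLN} G. Barmpalias, A. E. M. Lewis, and K. M. Ng, The importance of $\Pi^0_1$ classes in effective randomness, \emph{J. Symbolic Logic} 75 (2010), 387--400.

\bibitem{BGHRS} L. Bienvenu, P. G\'acs, M. Hoyrup, C. Rojas, and A. Shen, Algorithmic tests and randomness with respect to a class of measures, \emph{Proc. Steklov Inst. Math.} 274 (2011), 34--89.

\bibitem{C26} J. Canel, A randomness test formalism for neutral measures and beyond, arXiv:2609.28742, 2026.

\bibitem{DM13} A. R. Day and J. S. Miller, Randomness for non-computable measures, \emph{Trans. Amer. Math. Soc.} 365 (2013), 3575--3591.

\bibitem{G86} P. G\'acs, Every sequence is reducible to a random one, \emph{Information and Control} 70 (1986), 186--192.

\bibitem{G05} P. G\'acs, Uniform test of algorithmic randomness over a general space, \emph{Theoret. Comput. Sci.} 341 (2005), 91--137.

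\bibitem{GKMS} J. L. Goh, I. Sh. Kalimullin, J. S. Miller, and M. I. Soskova, PA relative to an enumeration oracle, \emph{J. Symbolic Logic} 88, no.~4 (2023).

\bibitem{GMN} N. Greenberg, J. S. Miller, and A. Nies, Highness properties close to PA-completeness, arXiv:1912.03016, 2019.

\bibitem{HH97} T. S. Han and M. Hoshi, Interval algorithm for random number generation, \emph{IEEE Trans. Inform. Theory} 43 (1997), 599--611.

\bibitem{J89} C. G. Jockusch, Jr., Degrees of functions with no fixed points, in \emph{Logic, Methodology and Philosophy of Science VIII}, North-Holland, 1989, 191--201.

\bibitem{JS72} C. G. Jockusch, Jr. and R. I. Soare, $\Pi^0_1$ classes and degrees of theories, \emph{Trans. Amer. Math. Soc.} 173 (1972), 33--56.

\bibitem{KP} T. Kihara and A. Pauly, Point degree spectra of represented spaces, arXiv:1405.6866.

\bibitem{KH10} B. Kjos-Hanssen, The probability distribution as a computational resource for randomness testing, \emph{J. Logic and Analysis} 2 (2010); arXiv:1408.2850.

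\bibitem{KMS11} B. Kjos-Hanssen, W. Merkle, and F. Stephan, Kolmogorov complexity and the recursion theorem, \emph{Trans. Amer. Math. Soc.} 363 (2011), 5465--5480.

\bibitem{KMS12} B. Kjos-Hanssen, J. S. Miller, and R. Solomon, Lowness notions, measure and domination, \emph{J. London Math. Soc.} 85 (2012), 869--888.

\bibitem{Ku85} A. Ku\v{c}era, Measure, $\Pi^0_1$-classes and complete extensions of PA, in \emph{Recursion Theory Week}, Lecture Notes in Math. 1141, Springer, 1985, 245--259.

\bibitem{L76} L. A. Levin, Uniform tests of randomness, \emph{Soviet Math. Dokl.} 17 (1976), 337--340.

\bibitem{M66} P. Martin-L\"of, The definition of random sequences, \emph{Information and Control} 9 (1966), 602--619.

\bibitem{Mi04} J. S. Miller, Degrees of unsolvability of continuous functions, \emph{J. Symbolic Logic} 69 (2004), 555--584.

\bibitem{N09} A. Nies, \emph{Computability and Randomness}, Oxford University Press, 2009.

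\bibitem{S06} F. Stephan, Martin-L\"of random and PA-complete sets, in \emph{Logic Colloquium '02}, Lecture Notes in Logic 27, 2006, 342--348.

\bibitem{T16} K. Tadaki, An operational characterization of the notion of probability by algorithmic randomness and its applications, arXiv:1611.06201, 2016.

\bibitem{T19} K. Tadaki, An operational characterization of the notion of probability by algorithmic randomness II: Discrete probability spaces, arXiv preprint, September 2019.

\end{thebibliography}

\end{document}
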